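\documentclass[a4paper,11pt,fleqn]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[proposition]{Remark}

\newcommand{\X}{\mathscr{X}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\Id}{\mathbf{1}}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\tb}{\widetilde{\beta}}

\title{Stability of an Unrolled Forward-Backward Network:\\ a Secant Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chouzenoux, Della Valle, and Pesquet proved that a network obtained by unrolling the
forward-backward algorithm is stable under joint perturbations of its initialization and its
bias. Their result consists of an explicit Lipschitz constant and a criterion for
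$\alpha$-averagedness, and it rests on two general theorems of Combettes and Pesquet.
We give a short self-contained proof, with the same constants. For a fixed pair of inputs, each
activation operator can be replaced by a linear one, given by a rank-one formula.
Multiplying out the resulting product yields one inequality, which contains both the Lipschitz
bound and the averagedness criterion. The only result we quote is that proximity operators
are firmly nonexpansive.
\end{abstract}

\section{Introduction}

\paragraph{Inverse problem}
Let $T$ be a bounded linear operator between real Hilbert spaces, such as an Abel integral
operator on $L^2(0,1)$. A signal $x$ in the domain $\X$ of $T$ is to be recovered from a noisy
measurement $y^\delta$ of $Tx$. A standard approach is to minimize
\[
\frac12\|Tx-y^\delta\|^2+\frac{\tau}{2}\|Dx\|^2+\mu\,g(x),
\]
where $D$ is a linear regularization operator, $\tau$ and $\mu$ are positive, and
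$g\colon\X\to\,]-\infty,+\infty]$ is proper, lower semicontinuous, and convex.

\paragraph{Neural network}
Chouzenoux, Della Valle, and Pesquet~\cite{CDP21} run $m\ge1$ forward-backward steps on this
objective, each with its own positive parameters $\lambda_n$, $\tau_n$, $\mu_n$. Starting from
$x_0\in\X$ and $b_0=T^*y^\delta$, their network computes, for $n\in\{1,\dots,m\}$,
\begin{equation}\label{e:net}
x_n=R_n(W_nx_{n-1}+\lambda_nb_{n-1}),\qquad b_n=\eta_nb_{n-1},
\end{equation}
where
\[
R_n=\prox_{\lambda_n\mu_ng},\qquad W_n=\Id-\lambda_nT^*T-\lambda_n\tau_nD^*D .
\]
The numbers $\eta_n$ are called leakage factors, and $\eta_n\equiv1$ gives the usual algorithm.
The data enter every layer through the bias, so robustness to noise is a property of the map
$(x_0,b_0)\mapsto(x_m,b_m)$. The main result of~\cite{CDP21}, stated there as Propositions~3.4
and~3.5, gives a Lipschitz constant of this map and a condition under which it is
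$\alpha$-averaged. We prove it below as Proposition~\ref{p:main}.

\paragraph{Related works and contributions}
The proof in~\cite{CDP21}, which is kept in the sequel~\cite{CDP24}, computes the norms of
products of the weight operators and then quotes two results of Combettes and Pesquet.
The Lipschitz bound is \cite[Theorem~4.2]{CP20b}. The averagedness criterion comes from
\cite[Section~3]{CP20a}, where it is reached in several stages. The difference of two outputs is
represented by auxiliary vectors subject to nested norm constraints (Lemma~3.7), these vectors
are bounded by induction (Lemma~3.3), and an intermediate condition on all such families of
vectors (Condition~3.1) is verified through an operator between product spaces with mixed norms
(Proposition~3.6).

Shorter arguments are known for the Lipschitz bound alone. Fazlyab, Entesari, Roy, and
Chellappa \cite[Section~3.1]{FERC23} derive a recursion of the same form, stated for componentwise
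activations, by a loop transformation followed by a layer-by-layer estimate close to that
of~\cite{CP20a}. The argument nearest to ours is due to Pintore and Despr\'es
\cite[Section~2.1]{PD24}. For componentwise activations in finite dimension, they write the
diagonal Jacobian of each activation as $(I+Z)/2$ and expand the Jacobian of the network.
The expansion we use is the same as theirs. A reduction to diagonal operators, for activations
that act componentwise in an orthonormal basis, already appears in \cite[Theorem~5.2]{CP20b}.
These arguments do not treat averagedness. Moreover, the diagonal reductions do not
cover~\eqref{e:net} for a general $g$: the projection onto a ball, for instance, acts
componentwise in no orthonormal basis.

We replace diagonal operators by rank-one secant operators, which exist for every firmly
nonexpansive activation. This device is classical. The formula is Broyden's
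update~\cite{Broyden65} applied to $\Id/2$, and replacing a nonlinear system by a family of linear
ones is known in control theory as global linearization \cite[Chapter~4]{BEFB94}. The constants
below are not new either. The contribution is the proof, which simplifies the earlier ones
in three ways.
\begin{enumerate}
\item The nonlinearity is removed at the outset by one explicit formula. No inductive estimate
along the trajectories is needed, and no intermediate condition or auxiliary norm.
\item No derivative is taken. The argument therefore applies to arbitrary firmly nonexpansive
activations in any dimension, without Rademacher's theorem or a nonsmooth chain rule.
\item Averagedness needs no separate argument. Setting aside one term of the expansion gives a
single estimate, from which both conclusions follow by the triangle inequality.
\end{enumerate}

\paragraph{Outline}
Section~\ref{s:notation} fixes the terminology. Section~\ref{s:stability} proves the main result,
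and then deduces the variants given in~\cite{CDP21} for the output $x_m$ alone.

\section{Notation}\label{s:notation}

All Hilbert spaces are real, $\Id$ is the identity, and $\X\times\X$ carries the norm
$(\|x\|^2+\|b\|^2)^{1/2}$. For $\alpha\in\,]0,1]$, an operator is \emph{$\alpha$-averaged} if it
equals $(1-\alpha)\Id+\alpha N$ for some $1$-Lipschitz operator $N$. An operator $Q$ on a Hilbert
space $\Hs$ is \emph{firmly nonexpansive} if, for all $y,y'\in\Hs$,
\begin{equation}\label{e:firm}
\|Qy-Qy'\|^2+\|(y-y')-(Qy-Qy')\|^2\le\|y-y'\|^2 .
\end{equation}
If $f\colon\Hs\to\,]-\infty,+\infty]$ is proper, lower semicontinuous, and convex, then
$\prox_f(y)$ denotes the unique minimizer of $f+\frac12\|\cdot-y\|^2$, and $\prox_f$ is firmly
nonexpansive \cite[Proposition~12.28]{BC17}.

For real numbers $r,s,t$, we set
\begin{equation}\label{e:phi}
\varphi(r,s,t)=\left\|\begin{pmatrix}r&s\\0&t\end{pmatrix}\right\|^2
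=\frac12\Big(r^2+s^2+t^2+\sqrt{(r^2+s^2+t^2)^2-4r^2t^2}\Big).
\end{equation}
The second equality holds because the squared norm is the larger eigenvalue of the Gram matrix,
whose trace is $r^2+s^2+t^2$ and whose determinant is $r^2t^2$. We also write
$\gamma_\alpha=2^m(1-\alpha)$. Empty products are equal to $1$.

\section{Lipschitz stability and $\alpha$-averagedness}\label{s:stability}

\subsection{The virtual network}\label{s:virtual}

Following~\cite{CDP21}, we call $S\colon(x_0,b_0)\mapsto(x_m,b_m)$ the virtual network.
By~\eqref{e:net},
\begin{equation}\label{e:virtual}
S=Q_m\circ U_m\circ\cdots\circ Q_1\circ U_1,\qquad
U_n=\begin{pmatrix}W_n&\lambda_n\Id\\0&\eta_n\Id\end{pmatrix},\qquad
Q_n(x,b)=(R_nx,b).
\end{equation}
Adding the inequalities~\eqref{e:firm} for $R_n$ and for $\Id$ shows that $Q_n$ is firmly
nonexpansive.

We work in the setting of \cite[Section~3]{CDP21}. The parameters are fixed, and $\X$ has an
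orthonormal basis $(v_p)_p$ such that $T^*Tv_p=\beta_{T,p}v_p$ and $D^*Dv_p=\beta_{D,p}v_p$.
The operators $W_n$ are bounded. This is implicit in~\cite{CDP21}, since the constant $\theta_m$
of Proposition~\ref{p:main} is infinite otherwise. We allow any $\eta_n\ge0$. Set
\[
\beta_{i,n,p}=\prod_{j=i}^n\big(1-\lambda_j(\beta_{T,p}+\tau_j\beta_{D,p})\big),\quad
\eta_{i,n}=\prod_{j=i}^n\eta_j,\quad
\tb_{i,n,p}=\sum_{j=i}^n\beta_{j+1,n,p}\,\lambda_j\,\eta_{i,j-1},
\]
and, for $1\le i\le n\le m$ and $\alpha\in[1/2,1]$,
\begin{equation}\label{e:ac}
a_{i,n}=\sup_p\varphi(\beta_{i,n,p},\tb_{i,n,p},\eta_{i,n}),\qquad
c_\alpha=\sup_p\varphi(\beta_{1,m,p}-\gamma_\alpha,\tb_{1,m,p},\eta_{1,m}-\gamma_\alpha).
\end{equation}
These are the constants denoted by $a_{i,n}$ and $b_\alpha$ in~\cite{CDP21}.

\subsection{Stability of the virtual network}

At two given points, a firmly nonexpansive operator has the same increment as a linear one.

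\begin{lemma}\label{l:secant}
Let $Q$ be firmly nonexpansive on a Hilbert space $\Hs$, and let $y,y'\in\Hs$. There is a linear
operator $K$ on $\Hs$ such that $\|K\|\le1$ and
\[
2(Qy-Qy')=(\Id+K)(y-y').
\]
\end{lemma}

\begin{proof}
Set $u=y-y'$ and $d=Qy-Qy'$. If $u=0$, take $K=0$. Otherwise take
\[
Kw=\frac{\langle w,u\rangle}{\|u\|^2}\,(2d-u).
\]
Then $(\Id+K)u=2d$, and $\|K\|\le1$ because
$\|2d-u\|^2=2\|d\|^2+2\|u-d\|^2-\|u\|^2\le\|u\|^2$ by~\eqref{e:firm}.
\end{proof}

The next proposition holds for arbitrary weights. Its items (i) and (ii) are the two results
of~\cite{CP20b,CP20a} on which~\cite{CDP21} relies.

\begin{proposition}\label{p:general}
Let $\Hs_0,\dots,\Hs_m$ be Hilbert spaces. For $n\in\{1,\dots,m\}$, let
$U_n\colon\Hs_{n-1}\to\Hs_n$ be bounded and linear, and let $Q_n$ be firmly nonexpansive on
$\Hs_n$. Set $S=Q_m\circ U_m\circ\cdots\circ Q_1\circ U_1$, $U_{i,n}=U_n\cdots U_i$, $U=U_{1,m}$,
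and
\begin{equation}\label{e:theta}
\theta_0=1,\qquad\theta_n=\sum_{i=1}^n\theta_{i-1}\|U_{i,n}\|\quad(1\le n\le m).
\end{equation}
Then
\begin{equation}\label{e:key}
2^mS-U\quad\text{is}\quad(2\theta_m-\|U\|)\text{-Lipschitz}.
\end{equation}
In particular:
\begin{enumerate}
\item[\rm(i)] $S$ is $\theta_m/2^{m-1}$-Lipschitz.
\item[\rm(ii)] If $\Hs_m=\Hs_0$, $\alpha\in[1/2,1]$, and
$\|U-\gamma_\alpha\Id\|-\|U\|+2\theta_m\le2^m\alpha$, then $S$ is $\alpha$-averaged.
\end{enumerate}
\end{proposition}

\begin{proof}
Fix $z,z'\in\Hs_0$. Apply Lemma~\ref{l:secant} to each $Q_n$, at the two points it receives when
the network is run from $z$ and from $z'$. This gives linear operators $K_n$ with $\|K_n\|\le1$
such that
\begin{equation}\label{e:linear}
2^m(Sz-Sz')=(\Id+K_m)M(z-z'),\qquad M=U_m(\Id+K_{m-1})U_{m-1}\cdots(\Id+K_1)U_1 ,
\end{equation}
where $M=U_1$ if $m=1$. Multiply out $M$, and substitute~\eqref{e:theta} repeatedly into itself:
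\begin{align*}
M&=U+\sum U_{j_k+1,m}\,K_{j_k}\cdots U_{j_1+1,j_2}\,K_{j_1}\,U_{1,j_1},\\
\theta_m&=\|U\|+\sum\|U_{j_k+1,m}\|\cdots\|U_{j_1+1,j_2}\|\,\|U_{1,j_1}\|.
\end{align*}
Both sums run over the nonempty subsets $\{j_1<\dots<j_k\}$ of $\{1,\dots,m-1\}$. Comparing them
term by term gives $\|M-U\|\le\theta_m-\|U\|$ and $\|M\|\le\theta_m$. Hence
\[
\|(\Id+K_m)M-U\|\le\|M-U\|+\|M\|\le2\theta_m-\|U\|.
\]
This bound does not depend on $z$ and $z'$, so~\eqref{e:linear} yields~\eqref{e:key}.

Adding $U$ to the operator in~\eqref{e:key} shows that $2^mS$ is $2\theta_m$-Lipschitz, which
is~(i). Under the assumptions of~(ii), adding $U-\gamma_\alpha\Id$ instead shows that
$N=(2^mS-\gamma_\alpha\Id)/(2^m\alpha)$ is $1$-Lipschitz, and $S=(1-\alpha)\Id+\alpha N$.
\end{proof}

\begin{remark}
The passage to linear operators in~\eqref{e:linear} loses nothing in the setting of
Proposition~\ref{p:general}. Indeed, $(\Id+K)/2$ is itself firmly nonexpansive whenever $K$ is
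linear and $\|K\|\le1$. For given weights, a Lipschitz or averagedness constant is therefore valid
for all firmly nonexpansive activations if and only if it is valid for the linear ones.
\end{remark}

The main result of~\cite{CDP21} follows by reading off the norms.

\begin{proposition}\label{p:main}
In the setting of Section~\ref{s:virtual}, set
\[
\theta_0=1,\qquad\theta_n=\sum_{i=1}^n\theta_{i-1}\sqrt{a_{i,n}}\quad(1\le n\le m).
\]
\begin{enumerate}
\item[\rm(i)] The virtual network~\eqref{e:virtual} is $\theta_m/2^{m-1}$-Lipschitz.
\item[\rm(ii)] For $\alpha\in[1/2,1]$, it is $\alpha$-averaged whenever
$\sqrt{c_\alpha}-\sqrt{a_{1,m}}\le2^m\alpha-2\theta_m$.
\end{enumerate}
\end{proposition}

\begin{proof}
The space $\X\times\X$ is the orthogonal sum of the planes with orthonormal bases
$\big((v_p,0),(0,v_p)\big)$. Every $U_n$ leaves these planes invariant, and multiplying the
triangular blocks shows that $U_{i,n}$ acts on the $p$-th plane as
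\begin{equation}\label{e:block}
\begin{pmatrix}\beta_{i,n,p}&\tb_{i,n,p}\\0&\eta_{i,n}\end{pmatrix}.
\end{equation}
By Pythagoras' theorem, the norm of a block diagonal operator is the supremum of the norms of its
blocks. Thus~\eqref{e:phi} and~\eqref{e:ac} give $\|U_{i,n}\|^2=a_{i,n}$ and
$\|U-\gamma_\alpha\Id\|^2=c_\alpha$, and Proposition~\ref{p:general} applies.
\end{proof}

\subsection{Consequences for the original network}

For completeness, we also derive the remaining stability estimates of~\cite{CDP21}, in which only
$x_m$ is observed. Throughout, $\alpha\in[1/2,1]$.

\paragraph{Direct estimate}
Let $L=\theta_m/2^{m-1}$. Since $b_m=\eta_{1,m}b_0$, Proposition~\ref{p:main}(i) says that any two
trajectories of~\eqref{e:net} satisfy
\[
\|x_m-x_m'\|^2\le L^2\|x_0-x_0'\|^2+(L^2-\eta_{1,m}^2)\|b_0-b_0'\|^2 .
\]
This is the inequality of \cite[Section~3.3]{CDP21}.

\paragraph{Discarding the last bias}
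Neither $x_m$ nor the numbers $\tb_{i,n,p}$ depend on $\eta_m$, so we may take $\eta_m=0$.
The virtual network becomes $(x_0,b_0)\mapsto(x_m,0)$. The constants $a_{i,n}$ with $n<m$ are
unchanged, while
\begin{equation}\label{e:bar}
a_{i,m}=\sup_p\big(\beta_{i,m,p}^2+\tb_{i,m,p}^{\,2}\big),\qquad
c_\alpha=\sup_p\varphi(\beta_{1,m,p}-\gamma_\alpha,\tb_{1,m,p},\gamma_\alpha).
\end{equation}
With these values, Proposition~\ref{p:main} gives the semi-norm results
\cite[Propositions~3.9 and~3.10]{CDP21}.

\paragraph{Initialization from the data}
Finally, let $x_0=\kappa b_0$ for a fixed real number $\kappa$. The cases $\kappa=0$ and $\kappa=1$
of the following statement are \cite[Propositions~3.12 and~3.13]{CDP21}.

\begin{proposition}\label{p:data}
Let $m\ge2$ and take $\eta_m=0$, so that $a_{i,m}$ is given by~\eqref{e:bar}. For
$n\in\{1,\dots,m\}$, set
\[
\widehat a_n=\sup_p\,(\kappa\beta_{1,n,p}+\tb_{1,n,p})^2+\eta_{1,n}^2,\qquad
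\widehat\theta_n=\sqrt{\widehat a_n}+\sum_{i=2}^n\widehat\theta_{i-1}\sqrt{a_{i,n}} .
\]
Then the map $b_0\mapsto x_m$ defined by~\eqref{e:net} with $x_0=\kappa b_0$ is
$\widehat\theta_m/2^{m-1}$-Lipschitz. It is $\alpha$-averaged whenever
\begin{equation}\label{e:hat}
\sup_p|\kappa\beta_{1,m,p}+\tb_{1,m,p}-\gamma_\alpha|-\sqrt{\widehat a_m}
\le2^m\alpha-2\widehat\theta_m .
\end{equation}
\end{proposition}

\begin{proof}
Since $\eta_m=0$, we may regard $U_m$ as a map into $\X\times\{0\}$. We identify this space with
$\X$, on which $Q_m$ acts as $R_m$. Apply Proposition~\ref{p:general} with $\Hs_0=\Hs_m=\X$ and
with first weight $b\mapsto U_1(\kappa b,b)$. Products of weights that start at a layer $i\ge2$
keep their norms $\sqrt{a_{i,n}}$. By~\eqref{e:block}, the product of the first $n$ weights sends
the basis vectors $v_p$ to the mutually orthogonal vectors
\[
\big((\kappa\beta_{1,n,p}+\tb_{1,n,p})v_p,\ \eta_{1,n}v_p\big),
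\]
so its norm is $\sqrt{\widehat a_n}$. Recursion~\eqref{e:theta} thus produces $\widehat\theta_n$.
The product $U$ of all the weights is diagonal on $\X$, so $\|U-\gamma_\alpha\Id\|$ is the supremum
in~\eqref{e:hat}.
\end{proof}

\section{Conclusion}

Lipschitz continuity and averagedness are properties of pairs of points, and on a pair of points a
network with firmly nonexpansive activations has the increment of a linear network. The constant
$\theta_m$ is what the triangle inequality gives when this linear network is multiplied out.
The one term of the expansion that does not depend on the pair is the product $U$ of the weights,
and keeping it apart gives the averagedness criterion. The structure of the inverse problem serves
only to express the norms of the weights through $2\times2$ matrices.

\end{document}
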